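# The price of non-redundant objective branching in multi-objective branch-and-bound

Claude

*Autonomous unpublished manuscript*

**Abstract:**
Objective branching splits a node of a multi-objective Branch-and-Bound (B&B) tree into subproblems that do not overlap in the objective space. We determine its worst-case power, for trees that branch on single binary variables and restrict the objectives from above only. Suppose that the non-dominated set is known and has $M$ search zones, and that each zone can be proved empty by a separate tree with $T$ leaves, as in objective space search. With linear relaxations as bound sets, there is a single tree with $O(MT^d)$ nodes, where $d$ is a combinatorial depth of the zones. This exponent is best possible for every arrangement of zones. For branching on super local upper bounds, $d=\lceil\log_2(M+1)\rceil$ with two objectives. With three objectives, $d$ is $\Theta(M)$ in the worst case and $\Theta(M^{\log_4 3})$ for the regular triangular arrangement. For the finest non-redundant rule, the worst-case exponent is $\Theta(\log M)$, $\Theta(\sqrt M)$ and $\Theta(M)$ for two, three and at least four objectives. The gap between two and three objectives persists with convex hulls as bound sets. Every bi-objective problem then has a tree with at most $M$ nodes, whereas some tri-objective spanning tree problems with $n$ edges, costs $O(n)$ and $T<2^{10}$ need $2^{\Omega(n^{1/4})}$ nodes.

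**Keywords:** multi-objective combinatorial optimization; branch & bound; objective branching; local upper bounds; tree size

## 1 Introduction

An exact algorithm for a multi-objective integer program must find the non-dominated points and prove that none is missing. The second task amounts to showing that finitely many *search zones*, described by local upper bounds, contain no feasible outcome (Dächert and Klamroth, 2015; Klamroth, Lacour, and Vanderpooten, 2015). Objective Space Search (OSS) algorithms, such as that of Tamby and Vanderpooten (2021), examine the zones with separate single-objective trees. Decision space algorithms, such as that of Sourd and Spanjaard (2008), treat all zones in one B&B tree.

With two objectives, the one-tree approach owes much of its success to *objective branching*. This technique was introduced by Stidsen, Andersen, and Dammann (2014) and developed by Gadegaard, Nielsen, and Ehrgott (2019) and Parragh and Tricoire (2019). When the search region of a node falls into pieces, each piece becomes a subproblem with its own branching decisions.

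Forget, Gadegaard, Nielsen, Klamroth, and Przybylski (2020) extended the technique to any number of objectives. They require the subproblems to cover the search region, to be free of redundancy, and to bound the objectives from above only. They meet these requirements by merging local upper bounds into *super local upper bounds*. In their tri-objective experiments the resulting splits did not pay off, and OSS remained faster. They suggested that better node selection, variable selection, bound sets and cuts could close the gap. Forget and Parragh (2024) added probing and cuts, and became competitive with OSS on some problem classes.

This evidence is experimental. Bounds on tree size are classical for one objective (Jeroslow, 1974; Chvátal, 1980; Dey, Dubey, and Molinaro, 2023), but we know of none for objective branching. We therefore ask: *if every zone is easy on its own, can one tree with non-redundant objective branching handle all of them efficiently?* With linear relaxations, the answer is yes for two objectives, up to a quasi-polynomial loss, and no for three or more.

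All results concern the smallest trees that branch on single variables and bound the objectives from above. The upper bounds assume that the non-dominated set is known. The lower bounds apply whether or not it is. The contributions are the following.

1. For linear relaxations and every arrangement of zones, we determine the exact exponent with which one tree simulates the separate trees of OSS (Theorem 1).
2. We evaluate the worst case of this exponent for every number of objectives, up to a constant factor (Theorem 2). With three objectives, splitting into connected components can give exponentially smaller trees than merging into super local upper bounds.
3. We show that merging also loses on the regular tri-objective arrangement, where its exponent is governed by the dimension of the Sierpiński gasket (Theorem 3).
4. We construct tri-objective spanning tree problems with small costs on which every zone has a tree of constant size, but every non-redundant tree has size $2^{\Omega(n^{1/4})}$ (Theorem 4). This holds for every node and variable selection rule, every primal heuristic and every convex relaxation of the subproblems.

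Section 2 fixes notation and Section 3 describes the trees. Section 4 identifies the exponent and Section 5 evaluates it. Section 6 treats convex hull bound sets, and Section 7 concludes.

## 2 Definitions and notations

We consider the problem

$$P:\quad \min\{Cx \mid x\in\mathcal X\},\qquad \mathcal X=\mathcal X^{LP}\cap\{0,1\}^n\neq\emptyset,$$

where $\mathcal X^{LP}\subseteq[0,1]^n$ is a polytope, $C\in\mathbb Z^{p\times n}$ and $p\ge2$. The set of outcomes is $\mathcal Y=C\mathcal X$, and $\mathcal Y_N$ is its non-dominated subset. For a set $F$ of variable fixings, $\mathcal X(F)$ and $\mathcal X^{LP}(F)$ denote the points that obey $F$.

Vectors are compared componentwise. We write $u\wedge v$ and $u\vee v$ for the componentwise minimum (*meet*) and maximum (*join*), and $\bigvee D$ for the join of a set $D$. The sum of the coordinates of $v$ is $|v|$, the unit vectors are $e_k$, and $e=(1,\dots,1)$. Let $S^{\downarrow}=S-\mathbb R^p_{\geqq}$. A set $S$ is a *lower set* if $S=S^\downarrow$, and an *upper set* if $S=S+\mathbb R^p_{\geqq}$.

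### 2.1 Zones

Fix a box $Q\supseteq C\mathcal X^{LP}$ with integer corners.

**Definition 1.** *A* zone *is a maximal element of the set of integer points of $Q$ that are not weakly dominated by a point of $\mathcal Y$. The set of zones is $\mathcal N$, and $M$ is their number.*

The zones are thus the local upper bounds of $\mathcal Y_N$, shifted by $-e$ and restricted to $Q$. We assume $M\ge1$.

### 2.2 Refutations

**Definition 2.** *A* refutation *of a zone $u$ is a binary tree of variable branchings such that, at every leaf $F$, no $x\in\mathcal X^{LP}(F)$ satisfies $Cx\le u$. We denote by $T$ the smallest integer $T\ge2$ such that every zone has a refutation with at most $T$ leaves.*

The separate refutations have fewer than $2MT$ nodes in total. This is our measure of the work done by OSS.

## 3 A tree model for multi-objective Branch-and-Bound

A *node* is a pair $\eta=(F,D)$, where $F$ is a set of fixings and $D\subseteq\mathcal N$ is the non-empty list of zones for which the node is responsible. The region above its lower bound set is an upper set $K(\eta)$. We consider two choices:

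- *linear bounds:* $K(\eta)=C\mathcal X^{LP}(F)+\mathbb R^p_{\geqq}$;
- *hull bounds:* $K(\eta)=\operatorname{conv}\{Cx\mid x\in\mathcal X(F),\ Cx\le\bigvee D\}+\mathbb R^p_{\geqq}$.

Only points below $\bigvee D$ will be tested for membership in $K(\eta)$. Hence adding the constraint $Cx\le\bigvee D$ to the linear relaxation would change nothing. A zone $u\in D$ is *live* if $u\in K(\eta)$.

**Definition 3.** *Let $K$ be an upper set. A partition $D_1,\dots,D_r$ of a finite set of points is*

- single *if $r=1$;*
- conic *for $K$ if $(\bigvee D_i)\wedge(\bigvee D_j)\notin K$ whenever $i\ne j$;*
- sparse *for $K$ if $u\wedge v\notin K$ whenever $u$ and $v$ lie in different parts.*

Single partitions are conic, and conic partitions are sparse. A partition is sparse exactly when the search regions $K\cap D_i^\downarrow$ are pairwise disjoint. We write $\rho\in\{\mathrm{sin},\mathrm{con},\mathrm{sp}\}$ for the type.

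**Definition 4.** *A* tree of type $\rho$ *is a finite tree with root $(\emptyset,\mathcal N)$ whose leaves have no live zone. Each inner node $\eta=(F,D)$ performs one of two steps.*

- *A* variable step *fixes a free variable to $0$ in one child and to $1$ in the other. Both children keep the list $D$.*
- *An* objective step *chooses a partition $D_1,\dots,D_r$ of the live zones that has type $\rho$ for $K(\eta)$, and creates the children $(F,D_i)$.*

If arbitrary partitions were allowed, splitting the root into singletons would give a tree with at most $2MT$ nodes. Any larger size is therefore caused by the restriction on the partitions.

### 3.1 Finest partitions

**Lemma 1.** *Fix a type $\rho$.*

*(a) Every finite set has a finest partition of type $\rho$ for $K$. Its parts are called* blocks, *and a set that forms one block is called* indivisible *for $K$.*

*(b) Every block is indivisible.*

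*(c) Let $B\subseteq D$ be indivisible for $K'$. Suppose that $K$ contains every point of $K'$ that can be formed from $B$ by meets and joins. Then $B$ lies in one part of every partition of $D$ that has type $\rho$ for $K$.*

*Proof.* Start from singletons, and unite two parts as long as they violate the defining condition. For $\rho=\mathrm{sin}$, any two parts violate it. The process ends with a partition of type $\rho$.

Run the process on a set $B\subseteq D$ with respect to $K'$, where $K$ and $K'$ are related as in (c). If two parts violate the condition for $K'$, then any two supersets of them violate it for $K$, since $K$ is an upper set. By induction, every part that is formed lies in one part of any partition of $D$ of type $\rho$ for $K$. Taking $B=D$ and $K'=K$ gives (a), and the general case gives (c). The unions that formed a block can be repeated on that block alone, which gives (b). □

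For $\rho=\mathrm{con}$, this process is Algorithm 3 of Forget et al. (2020), who proved that its output is unique. The joins of the blocks are their super local upper bounds.

For $\rho=\mathrm{sp}$, the blocks correspond to the connected components of the search region. This is the bi-objective rule of Parragh and Tricoire (2019), except that each child keeps a list of zones because the enclosing cones may overlap.

### 3.2 From algorithms to trees

An algorithm does not know $\mathcal Y_N$ in advance. We now check that this cannot help it.

Consider a B&B run in which each node carries fixings, a lower set $R$, and objective bounds $Cx\le s$ with $R\subseteq s^\downarrow$. At the root, $R=\mathbb R^p$ and $s$ is infinite. The *search region* of a node consists of the points of $R$ that lie above its lower bound set and below a shifted local upper bound of the current upper bound set $\mathcal U\subseteq\mathcal Y$. Call the run *non-redundant* if

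- it branches on single variables in the decision space;
- it fathoms a node only when the search region is empty;
- objective branching replaces $R$ by lower sets that cover the search region and are pairwise disjoint on it.

The last condition expresses the inclusiveness and sparsity properties of Forget et al. (2020), with arbitrary lower sets in place of cones.

**Proposition 1.** *If a non-redundant run uses linear relaxations, there is a sparse tree with linear bounds and no more leaves. If it uses arbitrary convex relaxations of the subproblems given by the fixings and $Cx\le s$, the same holds with hull bounds. The tree is conic if the run branches on super local upper bounds, and single if it never splits the objective space.*

*Proof.* Copy the run from the root, maintain $D\subseteq R$, and stop at nodes without a live zone. Since $\bigvee D\le s$, every point of $K(\eta)$ below $\bigvee D$ lies above the lower bound set of the run. Every zone lies below a shifted local upper bound of $\mathcal U$. Hence $K(\eta)\cap D^\downarrow$ is contained in the search region, and fathomed nodes have no live zone.

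At an objective branching, assign each live zone to the new region that contains it. If $u$ and $v$ go to different regions, then $u\wedge v$ lies in both, so $u\wedge v\notin K(\eta)$. The partition is therefore sparse. If the regions are given by super local upper bounds $s^i$, then $s^i\wedge s^j$ is not above the lower bound set of the run. Neither is the smaller point $(\bigvee D_i)\wedge(\bigvee D_j)$, so the partition is conic. □

In particular, the configurations `N` and `C` of Forget et al. (2020) give single trees, and their configuration `F` gives conic trees.

## 4 The exponent of objective branching

### 4.1 The depth of a pattern

A *pattern* is a non-empty antichain $V$ in a grid $G=\{0,\dots,L\}^p$ with $(L,\dots,L)\notin V$. An instance *has pattern* $V$ if $\mathcal N$ is the image of $V$ under strictly increasing maps of the individual coordinates. Every instance has a pattern, and we identify $\mathcal N$ with $V$ when convenient.

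For $Z\subseteq V$, let $K_Z=\mathbb R^p\setminus Z^\downarrow$. This is the largest upper set that avoids $Z$.

Consider a game whose positions are pairs $(B,Z)$ of disjoint subsets of $V$, starting from $(V,\emptyset)$. In each round, the solver *deletes* a point $v\in V\setminus Z$ by adding it to $Z$. An adversary then replaces $B$ by a block of $B\setminus\{v\}$ for $K_{Z\cup\{v\}}$. The game ends when $B$ is empty.

**Definition 5.** *The* depth *$d_\rho(V)=d_\rho(V,\emptyset)$ is the number of rounds under optimal play. That is, for $B\neq\emptyset$,*

$$d_\rho(B,Z)=1+\min_{v\in V\setminus Z}\ \max_{B'}\ d_\rho(B',Z\cup\{v\}),$$

*where $B'$ ranges over the blocks of type $\rho$ of $B\setminus\{v\}$ for $K_{Z\cup\{v\}}$, and an empty maximum is $0$.*

This is an analogue of the tree-depth of a graph (Nešetřil and Ossona de Mendez, 2006).

### 4.2 The depth is the exponent

**Theorem 1.** *Let $V\subseteq\{0,\dots,L\}^p$ be a pattern with $M$ points, let $\rho$ be a type, and put $d=d_\rho(V)$. Consider trees of type $\rho$ with linear bounds.*

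*(a) Every instance with pattern $V$ has such a tree with at most $4MT^d$ nodes.*

*(b) For every integer $\kappa\ge1$ there is an instance with pattern $V$, with $O(\kappa M(L+1)^p)$ variables and constraints, and with $T\le(L+1)^p+2^{\kappa+1}$, on which every such tree has at least $2^{\kappa d}$ leaves.*

*Consequently, $d$ is the smallest exponent for which all instances with pattern $V$ have trees of size $O(T^d)$.*

*Proof of (a).* We prove the following by induction on $h=d_\rho(B,Z)$. A node $\eta=(F,D)$ with $D\subseteq B$ and $K(\eta)\cap Z=\emptyset$ can be completed to a subtree with at most $2\,\#D\,(T+\dots+T^h)$ nodes.

Let $v$ be an optimal move. Attach a smallest refutation of $v$ to $\eta$, skipping variables that are already fixed. It has at most $T$ leaves and fewer than $2T$ nodes. At each of its leaves $\eta'$, the upper set $K(\eta')$ avoids $Z\cup\{v\}$, so $K(\eta')\subseteq K_{Z\cup\{v\}}$.

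Split the live zones of $\eta'$, if there are any, into blocks for $K(\eta')$. By Lemma 1, each of these lies in a block $B'$ of $B\setminus\{v\}$ for $K_{Z\cup\{v\}}$, and $d_\rho(B',Z\cup\{v\})\le h-1$. By induction, the number of nodes is at most

$$2T+T\cdot2\,\#D\,(T+\dots+T^{h-1})\le2\,\#D\,(T+\dots+T^h).$$

Apply this to the root and use $T\ge2$. □

The construction for (b) uses exponential coordinates, so that convex hulls follow the componentwise order. This device is known from the hull complex of Bayer and Sturmfels (1998). Leaves are counted in the manner of the prover–delayer game of Pudlák and Impagliazzo (2000).

*Proof of (b). The instance.* For $g\in G$, put

$$\varphi(g)=(p^{g_k})_{k=1}^p,\qquad \psi(g)=(p^{g_k+1}-1)_{k=1}^p .$$

Let $U$ be the set of minimal points of $G\setminus V^\downarrow$. It is non-empty.

A *switch of length* $\ell$ consists of $\ell$ pairs of binary variables $(a_j,b_j)$ with the constraints $0\le2(a_j-b_j)\le1$. Its *value* is the expression $2\sum_j(a_j-b_j)$, which is zero at every integer solution.

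Introduce a binary variable $\xi_y$ for each $y\in U$, a switch of length $\kappa M$ with value $w_g$ for each $g\in G$, and a further switch of length $\kappa$ with value $\sigma_v$ for each $v\in V$. The problem is

$$\min\ \sum_{y\in U}\xi_y\varphi(y)+\sum_{g\in G}w_g\psi(g)\quad\text{s.t.}\quad \sum_{y\in U}\xi_y+\sum_{g\in G}w_g=1,\qquad \sum_{g\le v}w_g\le\sigma_v\quad(v\in V).$$

All outcomes of the relaxation lie in $Q=[1,p^{L+1}-1]^p$, and $\mathcal Y=\varphi(U)$. An integer point $z\in Q$ satisfies $\varphi(g)\le z\le\psi(g)$ for exactly one $g\in G$. It is weakly dominated by a point of $\mathcal Y$ exactly when $g\notin V^\downarrow$. Hence $\mathcal N=\psi(V)$.

*Refutations.* To refute $\psi(v)$, branch on the variables $\xi_y$ in turn. Each branch $\xi_y=1$ is a leaf, because its only possible outcome is $\varphi(y)$. When all $\xi_y$ are zero, go through the pairs of $\sigma_v$. Branch on $a_j$, and also on $b_j$ if $a_j=1$. The case $(1,0)$ is infeasible, and the other two cases force $a_j=b_j$. This produces $2^{\kappa+1}-1$ further leaves.

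At the feasible ones $\sigma_v=0$, so each outcome is a convex combination of points $\psi(g)$ with $g\not\le v$. Such a point has $\psi(g)_k>p\,\psi(v)_k$ for some $k$. It therefore satisfies the linear inequality $\sum_kz_k/\psi(v)_k>p$, which every $z\le\psi(v)$ violates. This proves the bound on $T$.

*The lower bound.* Choose a random assignment $x^*$ by setting every $\xi_y$ to $0$ and every pair, independently and uniformly, to $(0,0)$ or $(1,1)$. We descend a given tree, following $x^*$ at variable steps. A pair is *touched* if one of its variables is fixed. Let $Z$ be the set of those $v\in V$ for which all pairs of $\sigma_v$ are touched.

Suppose that fewer than $\kappa d$ pairs are touched at the current node $\eta$. Then $\#Z<d$, and we claim that

$$\psi(g)\in K(\eta)\quad\text{for all } g\in G\cap K_Z. \tag{1}$$

Since $d\le M$, the switch $w_g$ has an untouched pair. So does each $\sigma_v$ with $v\ge g$, because these $v$ are not in $Z$. In $x^*$, change one untouched pair of each of these switches to $(\frac12,0)$. The result lies in $\mathcal X^{LP}(F)$ and has outcome $\psi(g)$. This proves (1).

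While fewer than $\kappa d$ pairs are touched, we maintain a non-empty set $B\subseteq D\setminus Z$ that is indivisible for $K_Z$ and satisfies $d_\rho(B,Z)\ge d-\#Z$. At the root we take $B=V$.

- At an objective step, (1) shows that all zones of $B$ are live. By (1) and Lemma 1(c) they go to one child, and we follow that child.
- A variable step adds at most one point to $Z$. If it does, and fewer than $\kappa d$ pairs are still touched, then the old position had depth at least $2$. We replace $B$ by the adversary's best block, which is indivisible by Lemma 1(b).

As $B$ is live, the descent cannot reach a leaf before $\kappa d$ pairs are touched. A leaf with that many touched pairs agrees with $x^*$ with probability at most $2^{-\kappa d}$. Hence there are at least $2^{\kappa d}$ leaves.

For large $\kappa$ this is at least $(T/4)^d$, and it tends to infinity with $\kappa$. This gives the final assertion. □

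If $p$ is fixed and $L=O(M)$, the choice $\kappa=\lceil p\log_2(L+1)\rceil$ gives $T\le2^{3\kappa}$. Both $T$ and the encoding length are then polynomial in $M$, and at least $T^{d/3}$ leaves are needed.

## 5 From two to three and more objectives

### 5.1 The worst-case depth

Our lower bounds on the depth use a version of the havens of Seymour and Thomas (1993).

**Lemma 2.** *Suppose that for each $Z\subseteq V$ with $\#Z<t$ there is a non-empty set $H(Z)\subseteq V\setminus Z$ that is indivisible for $K_Z$, and that $H(Z')\subseteq H(Z)$ whenever $Z\subseteq Z'$. Then $d_\rho(V)\ge t$.*

*Proof.* By Lemma 1(c), the adversary can maintain $H(Z)\subseteq B$ as long as $\#Z<t$. □

**Theorem 2.** *The largest depth of a pattern with at most $M$ points is as follows.*

| type | $p=2$ | $p=3$ | $p\ge4$ |
|---|---|---|---|
| single | $M$ | $M$ | $M$ |
| conic | $\lceil\log_2(M+1)\rceil$ | $\Theta(M)$ | $\Theta(M)$ |
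| sparse | $\lceil\log_2(M+1)\rceil$ | $\Theta(\sqrt M)$ | $\Theta(M)$ |

*The first row and the first column hold for every pattern with exactly $M$ points. All entries are attained with $L=O(M)$.*

*Proof.* Clearly $d_\rho(V)\le M$, with equality for single partitions. Appending a constant coordinate changes no depth, so lower bounds carry over to larger $p$.

*Two objectives.* Sort the points as $v^1,\dots,v^M$ by their first coordinate. For $i<j$, the points of $V$ above $v^i\wedge v^j$ are $v^i,\dots,v^j$. So an interval of undeleted points is indivisible for both types. Deleting one of its points $v^l$ splits it into a left and a right interval, since the meet of their joins lies below $v^l$. The game is therefore binary search, which takes $\lceil\log_2(M+1)\rceil$ rounds.

*Three objectives, conic partitions.* Let $L=t+1$, and let $V$ consist of the $2t$ points

$$a^i=(L-i,\,i,\,L),\qquad b^i=(L,\,i,\,L-i),\qquad 1\le i\le t. \tag{2}$$

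For $\#Z<t$, let $H(Z)$ be the union of the pairs $\{a^i,b^i\}$ that avoid $Z$. Only $a^i$ and $b^i$ lie above $a^i\wedge b^i$, so each such pair is merged, with join $(L,i,L)$. For two such pairs with $j<i$, the meet of the joins is $(L,j,L)\ge a^j$, which lies in $K_Z$. Hence $H(Z)$ is indivisible, and $d_{\mathrm{con}}(V)\ge t$.

*Three objectives, sparse partitions, upper bound.* Break ties within each coordinate arbitrarily, so that $V$ remains an antichain. In the new coordinates let $E(u,v)=\{w\in V\mid w\ge u\wedge v\}$. Let $\mathcal G$ be the graph in which distinct points $u,v$ are adjacent if $E(u,v)=\{u,v\}$. By Schnyder (1989), the graph defined in this way from an antichain in $\mathbb R^3$ without ties is planar.

Any two points $u,v$ are joined by a path of $\mathcal G$ inside $E(u,v)$. To see this, suppose that they are not adjacent, and pick a third point $w\in E(u,v)$. Then $E(u,w)\subseteq E(u,v)$. Some coordinate has $v_k<u_k$, and there $w_k>v_k$, so $v\notin E(u,w)$. Likewise $E(w,v)$ is a proper subset of $E(u,v)$. Induction on the size of $E(u,v)$ gives the path.

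If $u\wedge v\in K_Z$ in the original coordinates, then $E(u,v)$ avoids $Z$. Hence every sparse block lies in a component of $\mathcal G-Z$. By Lipton and Tarjan (1979), a planar graph on $N$ vertices has a set of at most $2\sqrt{2N}$ vertices whose removal leaves components of size at most $2N/3$. The solver repeatedly deletes such a set from the component that contains $B$. This gives

$$d_{\mathrm{sp}}(V)\le2\sqrt{2M}\sum_{i\ge0}(2/3)^{i/2}<16\sqrt M .$$

*Three objectives, sparse partitions, lower bound.* Consider the *regular pattern*

$$V_m=\{v\in\mathbb Z^3\mid v\ge0,\ |v|=m\},\qquad M=\tbinom{m+2}{2}.$$

Write $(i,j)$ for $(i,j,m-i-j)$, and consider the square $0\le i,j<q$ with $q=\lfloor m/2\rfloor+1$. Call row $j$ of the square *intact* if no point of $Z$ has second coordinate $j$ or $j+1$. Define intact columns in the same way with the first coordinate.

Any two of the points $(i,j)$, $(i+1,j)$, $(i,j+1)$ have the same meet, and only these three points lie above it. So intact rows and columns are indivisible. If $\#Z<q/2$, there is an intact row and an intact column, and the union $H(Z)$ of all intact rows and columns is indivisible. Thus $d_{\mathrm{sp}}(V_m)\ge q/2>m/4$.

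*Four objectives.* Let $L=t+1$, and let $V$ consist of the points $a^i=(i,L-i,L,L)$ and $b^j=(L,L,j,L-j)$ for $1\le i,j\le t$. Only $a^i$ and $b^j$ lie above $a^i\wedge b^j$. If $\#Z<t$, points of both kinds remain, so $H(Z)=V\setminus Z$ is indivisible. Hence $d_{\mathrm{sp}}(V)\ge t$. □

Combining Theorems 1 and 2 gives the following comparisons.

**Corollary 1.** *For trees with linear bounds the following hold.*

*(a) Every bi-objective instance has a conic tree with at most $4MT^{\lceil\log_2(M+1)\rceil}$ nodes. The exponent cannot be lowered, even for sparse trees.*

*(b) There are bi-objective instances of size polynomial in $M$ on which single trees need $2^M$ leaves, while a conic tree has $M^{O(\log M)}$ nodes.*

*(c) There are tri-objective instances of size polynomial in $M$ on which conic trees need $2^{M/2}$ leaves, while a sparse tree has $M^{O(\log M)}$ nodes.*

*Proof.* Part (a) is immediate. For (b) and (c), use Theorem 1(b) with $\kappa=1$, and then Theorem 1(a). In (c) we take the pattern (2), and it remains to bound its sparse depth. If $i<l<j$, the meet of a point of index $i$ and a point of index $j$ lies below $a^l$ or $b^l$. Deleting pairs in the order of a binary search therefore gives $d_{\mathrm{sp}}\le2\lceil\log_2(t+1)\rceil$. □

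### 5.2 Super local upper bounds on the regular pattern

The pattern (2) consists of nested cones and may look exceptional. We now show that merging also loses on $V_m$, whose sparse depth is $\Theta(\sqrt M)$. Put $\alpha=\log_23$.

We work in the plane $\Pi=\{x\in\mathbb R^3\mid |x|=m\}$, whose integer points form a triangular lattice. For integer vectors $s,z$ with $|s|\ge m\ge|z|$, define

$$\Delta(s)=\{x\in\Pi\mid x\le s\},\qquad \nabla(z)=\{x\in\Pi\mid x\ge z\}.$$

These are an *upward* triangle of side $|s|-m$ and a *downward* triangle of side $m-|z|$. The pattern $V_m$ is the set of lattice points of $\nabla(0)$.

A *cell* is a downward triangle of side $1$, and a *packing* is a family of upward triangles with disjoint interiors. The *Sierpiński packing* of a downward triangle of side $2^j$ takes its middle upward triangle and recurses in the three corners. It leaves $3^j=(2^j)^\alpha$ cells uncovered.

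We use the following theorem of Eggleston (1953). *If an equilateral triangle is packed with disjoint open equilateral triangles of the opposite orientation, then the uncovered set has Hausdorff dimension at least $\alpha$.*

**Lemma 3.** *There is an absolute constant $c$ such that, for $m\ge2$ and $1\le t\le m$, every packing by triangles of side at most $t$ leaves at least $m^\alpha-c\,m\,t^{\alpha-1}$ cells of $\nabla(0)$ uncovered.*

*Proof.* Suppose first that all triangles lie in $\nabla(0)$ and that $q$ cells are uncovered. Add all uncovered upward triangles of side $1$. Place a scaled copy of the whole packing in each uncovered cell, and iterate. What remains is contained in countably many segments together with a set that, for every $j$, is covered by $q^j$ triangles of side $m^{1-j}$. Its dimension is at most $\max\{1,\log q/\log m\}$. By Eggleston's theorem, $q\ge m^\alpha$.

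In general, discard the triangles outside $\nabla(0)$. Let $\Delta$ be a triangle of side $r$ that crosses the boundary of $\nabla(0)$. Fix nested tilings of $\Pi$ by lattice triangles of sides $1,2,4,\dots$, and decompose the convex lattice polygon $\Delta\cap\nabla(0)$ into maximal tiles. Maximal tiles of side $2^j$ lie within distance $O(2^j)$ of the boundary of the polygon, so there are $O(r/2^j)$ of them. Replace $\Delta$ by the upward tiles and the Sierpiński packings of the downward tiles. This uncovers $\sum_{2^j\le r}O(r/2^j)\,3^j=O(r^\alpha)$ cells.

By comparing areas, $O(m/2^j)$ triangles with side in $[2^j,2^{j+1})$ cross the boundary of $\nabla(0)$. All replacements together therefore uncover $\sum_{2^j\le t}O(m\,2^{j(\alpha-1)})=O(m\,t^{\alpha-1})$ cells. The first case now applies. □

**Theorem 3.** $d_{\mathrm{con}}(V_m)=\Theta(m^{\log_23})=\Theta(M^{\log_43})$.

*Proof. Lower bound.* Let $d=d_{\mathrm{con}}(V_m)$. Fix $\varepsilon\in(0,1)$ with $c\,\varepsilon^{\alpha-1}\le\frac12$, and assume $m\ge1/\varepsilon$. The positions with $B\ne\emptyset$ that can occur under a fixed optimal strategy of the solver form a rooted tree, with at most $d$ positions on each path.

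Assign the triangle $\Delta(\bigvee B)$ to the position $(B,Z)$. The triangle of a child lies in that of its parent. Triangles of siblings have disjoint interiors, because the meet of their joins lies below a point of $V_m$ and so has coordinate sum at most $m$.

Call a position *large* if its triangle has side greater than $\varepsilon m$, and *small* otherwise. The root triangle has side $2m$. By area, at most $4/\varepsilon^2$ large positions have no large child. So there are at most $4d/\varepsilon^2$ large positions. Let $Z^*$ be the set of points deleted at them.

The triangles of the small children of large positions form a packing. Consider a cell $\nabla(z)\subseteq\nabla(0)$ with no vertex in $Z^*$. Its vertices $z+e_k$ have pairwise meet $z$, and they are the only points of $V_m$ above $z$. They therefore stay in a common block until a small position is reached, and the triangle of that position covers the cell. Each point is a vertex of at most three cells. Lemma 3 now gives

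$$\tfrac12m^\alpha\le3\,\#Z^*\le12d/\varepsilon^2 .$$

*Upper bound.* Let $\Delta=\Delta(\bigvee B)$ have side $t\ge2$. We show that $O(t^\alpha)$ deletions reduce the side to at most $t/2$. A triangle of side at most $1$ has at most three lattice points, so the theorem follows by summation.

Choose $j$ with $t/4<2^j\le t/2$, and tile $\Pi$ by lattice triangles of side $2^j$. Form a packing from the upward tiles and the Sierpiński packings of the downward tiles. Call a lattice point *exposed* if it is interior to no triangle of this packing.

An exposed point $x$ is a vertex of an uncovered cell. Indeed, the cells at $x$ are $\nabla(x-e_k)$, and $\Delta(s)$ covers the $k$-th one exactly when $s\ge x+e-e_k$. Triangles that cover two of these cells share an upward unit triangle, so they coincide. If all three cells were covered, one triangle would have $s\ge x+e$, and $x$ would be interior to it.

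Since $\Delta$ meets $O(1)$ tiles, it contains $O(t^\alpha)$ exposed points. Delete those that belong to $V_m$. Partition the remaining points of $B$ according to the packing triangle in whose interior they lie. We claim that this partition is conic.

Let $s,s'$ be the joins of two parts, and put $z=s\wedge s'\ge0$. The triangles $\Delta(s)$ and $\Delta(s')$ lie in the interiors of different packing triangles, so $|z|<m$. Choose lattice points $x,x'\in\Pi$ with $z\le x\le s$ and $z\le x'\le s'$. Walk from $x$ to $x'$ by steps $e_k-e_l$, changing each coordinate monotonically. The walk stays in $V_m\cap\Delta$ and above $z$. When it first leaves the interior of the packing triangle around $x$, it is on the boundary of that triangle, and hence at an exposed point. So $z$ lies below a deleted point, which proves the claim.

By Lemma 1, the adversary's current block lies in one part. Its triangle has side at most $t/2$. □

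## 6 Convex hull bound sets

The instances of Theorem 1(b) have large coefficients and weak relaxations. One might hope that cuts remove the difficulty. Hull bounds are the limit of what can be achieved by cuts that are valid for the feasible points of a subproblem.

### 6.1 Two objectives

**Proposition 2.** *Every bi-objective instance has a single tree with hull bounds and at most $M$ nodes.*

*Proof.* Let $u$ be the zone of $D$ with the largest second coordinate. An outcome $y\le\bigvee D$ has $y_2\le u_2$, and hence $y_1>u_1$. The same inequality holds on the convex hull of these outcomes, so $u$ is not live. Every objective step therefore shortens the list, and a node with one zone is a leaf. □

This tree uses objective steps only. It is essentially the $\varepsilon$-constraint method.

### 6.2 Three objectives

**Theorem 4.** *For every integer $t\ge1$ there is a tri-objective minimum spanning tree problem with $O(t^4)$ edges, positive integer costs at most $576t^2$, $M=O(t^4)$ and $T<2^{10}$, on which every sparse tree has at least $2^t$ leaves. This holds for linear bounds and for hull bounds.*

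*Proof. The outcomes.* Let $m=4t$ and $Q=[9m^2,36m^2]^3$. For $z\in Q$, put

$$r_k(z)=\tfrac13\sqrt{z_k}\in[m,2m],\qquad f(z)=|r(z)|.$$

For $0\le i,j\le2t$, the *spike* $(i,j)$ is the integer point $y\in Q$ with $r(y)=(m+i,\,m+j,\,2m-i-j)$. Spikes satisfy $f(y)=4m$. The *background points* are the minimal integer points of $Q$ with $f\ge4m+\frac1{2m}$.

Let $Y$ consist of the spikes and the background points. An antichain of integer points of $Q$ has at most $(27m^2+1)^2$ elements, so $\#Y=O(t^4)$. The same bound applies to the zones.

*The graph.* Take two hubs and one middle vertex for each $y\in Y$. Join this vertex to the hubs by two edges $a_y$ and $b_y$, both with cost vector $y$. With the abbreviation $w_y=a_y+b_y-1$, the spanning trees are the integer points of

$$0\le a_y,b_y\le1,\qquad w_y\ge0,\qquad \sum_{y\in Y}w_y=1 .$$

After subtracting the constant $\sum_yy$, the objective is $\sum_yw_y\,y$. Thus $\mathcal Y=Y$.

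*Refutations.* Let $u$ be a zone. Then $f(u)<4m+\frac1{2m}$. The function $\ell(z)=\sum_kz_k/(9r_k(u))$ is linear and increasing, and for $z\in Q$,

$$\ell(z)-\ell(u)=2\bigl(f(z)-f(u)\bigr)+\sum_k\frac{(r_k(z)-r_k(u))^2}{r_k(u)} .$$

This is positive at background points. At a spike $y$ it exceeds $-\frac1m+\frac1{2m}\|r(y)-r(u)\|^2$. So a spike with $\ell(y)\le\ell(u)$ has $\|r(y)-r(u)\|<\sqrt2$. This leaves at most three values for each of $i$ and $j$, and hence at most nine such spikes.

For each of them in turn, branch on $a_y$, and also on $b_y$ if $a_y=1$. The case $(1,1)$ has the single outcome $y\not\le u$ and is a leaf. The other two cases force $w_y=0$. Once all these $w_y$ vanish, every outcome $z$ of the relaxation has $\ell(z)>\ell(u)$, so $z\not\le u$. This refutation has at most $2^{10}-1$ leaves.

*Sets that lie below zones.* For $0\le i,j<2t$, consider the triples of spikes

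$$A_{ij}=\{(i+1,j),(i,j+1),(i+1,j+1)\},\qquad A'_{ij}=\{(i,j),(i+1,j),(i,j+1)\}.$$

The *core* of a triple is the set of convex combinations of its spikes with all weights at most $\frac12$. It contains the three midpoints. We claim that every point $z$ of a core lies below a zone.

On a triple, each $r_k$ takes two consecutive values. One of these is taken by a single spike, and this spike is different for each $k$. Let $\lambda_k$ be its weight, and let $\mu$ be the weighted mean of the three vectors $r(y)$. Then $|\mu|=4m$ and

$$z_k/9=\mu_k^2+\lambda_k(1-\lambda_k).$$

Put $\delta_k=r_k(\lceil z\rceil)-\mu_k\ge0$. Since $\sum_k\lambda_k(1-\lambda_k)\le\frac23$, we have

$$|\delta|\le\frac1{2m}\sum_k\Bigl(\frac{\lceil z_k\rceil}{9}-\mu_k^2\Bigr)<\frac1{2m}\Bigl(\frac23+\frac39\Bigr)=\frac1{2m}.$$

Hence $f(\lceil z\rceil)<4m+\frac1{2m}$, and no background point lies below $\lceil z\rceil$.

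If a spike $y$ lay below $\lceil z\rceil$, then $r(y)\le\mu+\delta$ and $|r(y)|=|\mu|$. Every $\mu_k$ would then be within $|\delta|<\frac18$ of an integer. But the largest $\lambda_k$ lies in $[\frac13,\frac12]$, so the corresponding $\mu_k$ is at distance at least $\frac13$ from the integers. Thus no outcome lies below $\lceil z\rceil$, and the claim follows.

*Strips.* The *row strip* $j$ and the *column strip* $i$ are the sequences

$$A_{0j},A'_{1j},A_{1j},\dots,A'_{2t-1,j},A_{2t-1,j}\qquad\text{and}\qquad A_{i0},A'_{i1},A_{i1},\dots,A'_{i,2t-1},A_{i,2t-1}.$$

Consecutive triples share two spikes, so their cores share a midpoint. Row strip $j$ and column strip $i$ share $A_{ij}$. Each spike occurs in at most two row strips and at most two column strips.

Every spike of a strip belongs to an unprimed triple of that strip. In an unprimed triple, the maximum of each coordinate is attained by two spikes, and hence by a point of the core. Consequently:

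$$\text{a point above all cores of a strip lies above all spikes of that strip.} \tag{3}$$

*The lower bound.* For each $y$, choose $(a_y,b_y)\in\{(1,0),(0,1)\}$ independently and uniformly. Descend a given sparse tree, following this assignment at variable steps. Call $y$ *touched* if $a_y$ or $b_y$ is fixed. An untouched $y$ is an outcome of $\mathcal X(F)$: take both of its edges and keep the rest of the assignment.

Suppose that fewer than $t$ points are touched. Call a strip *intact* if none of its spikes is touched, and let $\Gamma$ be the union of the cores of all intact strips. There is an intact row strip and an intact column strip, so $\Gamma$ is non-empty and connected.

We maintain the invariant that $D$ contains every zone lying above some point of $\Gamma$. It holds at the root. Variable steps preserve it, because they can only shrink $\Gamma$.

By the claim and the invariant, $\Gamma\subseteq D^\downarrow$. By (3), all spikes of intact strips lie below $\bigvee D$. They are outcomes of $\mathcal X(F)$, so $\Gamma\subseteq K(\eta)$ for both kinds of bounds. Hence the zones above points of $\Gamma$ are live, and $\eta$ is not a leaf.

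At an objective step with parts $D_1,\dots,D_r$, the closed sets $\Gamma\cap D_i^\downarrow$ cover $\Gamma$. They are pairwise disjoint, because the partition is sparse and $\Gamma\subseteq K(\eta)$. As $\Gamma$ is connected, only one of them is non-empty. We follow the corresponding child, which preserves the invariant.

The descent therefore ends at a leaf with at least $t$ touched points. Each such leaf agrees with the random assignment with probability at most $2^{-t}$, so there are at least $2^t$ leaves. □

On these instances the separate refutations have $O(t^4)$ nodes in total. By Proposition 1, every non-redundant run has at least $2^t$ leaves. This remains true if the run starts with $\mathcal U=\mathcal Y_N$ and computes the integer hull of every subproblem, including its objective bounds.

## 7 Conclusion

With linear relaxations, the worst-case cost of treating all search zones in one non-redundant tree is governed by the depth of their pattern. With two objectives the depth is logarithmic, so objective branching keeps one tree within a quasi-polynomial of OSS. With three objectives, super local upper bounds can leave the depth linear, as it is without objective branching. Splitting into connected components lowers the worst case to $\Theta(\sqrt M)$, which is the best order possible for non-redundant branching by lower sets. From four objectives on, the worst case is linear for that rule as well.

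Theorem 4 shows that node selection, variable selection, primal heuristics and convex bound sets cannot close the worst-case gap to OSS with three objectives. A polynomial guarantee requires leaving the model. Allowing subproblems to overlap is sufficient, since $2MT$ nodes are then always enough. Lower bounds on the objectives, general disjunctions, and symmetry or dominance reductions are also outside the model, and our lower bounds do not apply to them.

These results concern the smallest trees in the worst case, and they do not predict running times on a given benchmark. It remains open how closely a practical variable selection rule can approach the trees of Theorem 1(a) without knowing the non-dominated set.
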